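# ACCUMULATED FILLED FUNCTIONS FOR FINDING GLOBAL MINIMIZERS ON COMPACT CONNECTED CONSTRAINT MANIFOLDS WITH AN ARBITRARY LOCAL SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper continues Ge's work [1]. Let $S$ be a compact connected smooth constraint manifold without boundary, of dimension $d$, and put $v=\max(3,\operatorname{vol}S)$. Let $F$ be the nonsmooth exact penalty function of the remaining constraints, formed from $C^2$ data. We add up Ge's filled functions,

$$P_k(x)=\frac1{r+F(x)}\sum_{j=1}^k\exp(-|x-x_j|^2/\rho^2),\tag{0.1}$$

and take as $x_{k+1}$ *any* local minimizer of $P_k$ on $S$. We prove that, if $\rho$ and $\rho/(r+\min F)$ are small enough, the points enter every ball of radius $\delta$ in $S$ within a number of steps polynomial in $v$ and $1/\delta$, for fixed $d$. In particular they come within $\delta$ of every global minimizer. For each $\alpha>0$, a weighted variant that uses second derivatives of the constraints needs only

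$$O\big((v\delta^{-d})^{1+\alpha}\big)\tag{0.2}$$

steps. The constants depend on $d$, $\alpha$, and bounds for the data and for the local geometry of $S$, but not otherwise on the number of variables or constraints. For $C^2$ objectives and an arbitrary solver, (0.2) is optimal up to $\alpha$ among deterministic methods of this type. Auxiliary functions fixed in advance can need exponentially many steps, even on a plane curve.

## § 1. Introduction

The filled function method tries to solve a global minimization problem by local minimizations alone. For the problem

$$\min f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\le m'),\qquad c_i(x)\ge0\ \ (m'<i\le m)\tag{1.1}$$

in $R^n$, Ge [1] forms the exact penalty function

$$F(x)=f(x)+\sum_{i\le m'}\mu_i|c_i(x)|+\sum_{i>m'}\mu_i\max(0,-c_i(x)).\tag{1.2}$$

He tries to leave a local minimizer $x_1^*$ by minimizing the function $\exp(-|x-x_1^*|^2/\rho^2)/(r+F(x))$ of [2]. His theorems concern the location of its stationary points. They do not show that a local search will reach a lower basin.

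Many other filled functions have been designed since, also for constrained problems [3, 4, 5]. The convergence guarantees known to us come from an added global device, such as random starting points [4]. The recent guarantee for basin hopping in [6] also rests on sampling. We ask whether filling by itself forces a local solver to the global minimizer, and at what cost.

We let the solver enforce some equality constraints. These are assumed to define a compact connected $C^\infty$ manifold $S\subset R^N$ without boundary, of dimension $d\ge1$. The other constraints stay in $F$. As in [1], $f$ and the penalized $c_i$ are $C^2$. Our theorems concern the minimization of $F$ on $S$, which solves (1.1) when the penalty is exact. There are two extreme cases.

(a) The solver enforces all the equalities, their gradients are independent, and their zero set is compact and connected. Then $d=n-m'$.

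(b) All constraints are penalized, and the solutions lie in a ball $|x|\le R_0$. We add a slack variable and take for $S$ the sphere $|x|^2+t^2=R_0^2$. Then $d=n$. This is the problem of [1], and its feasible set need not be connected.

The solver may return any local minimizer on $S$, even one chosen by an adversary. Section 2 shows that (0.1) succeeds nevertheless, for suitable $r$ and $\rho$. The rule learns nothing about $S$ except the returned points. Section 3 gives the nearly optimal variant and the lower bounds. Section 4 states the algorithm, and Section 5 concludes.

Retaining old points is a familiar device in tunneling [7], metadynamics [8] and basin climbing [9]. The closest proofs known to us are of two kinds. Herding and greedy energy sequences [10, 11] are analysed by summing one inequality per point, as we do, but that inequality comes from a *global* minimization. Benaïm and Gauthier [12] prove ergodicity of a self-repelling diffusion whose kernel is a finite combination of Laplace eigenfunctions, and a Dirichlet energy like ours occurs in their invariant measure. Here there is no global search and no noise, and the kernel need not commute with the Laplacian.

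Expansions of Gaussian kernels on submanifolds are well known [13]. Section 3 borrows the Laplacian kernel of [14] and the power function argument of greedy collocation [15].

## § 2. The Global Minimization by a Sum of Filled Functions

Write $B(y,t)=\{x\in S:|x-y|<t\}$, and let $T_y$ be the tangent space at $y$. The symbols $\nabla$, $\Delta$ and $dx$ denote the gradient, Laplacian and volume element of $S$. Let $|S|$ be the volume of $S$, and put $v=\max(3,|S|)$.

**Definition 1.** *The numbers $\tau\in(0,1]$ and $A_2,A_3,\dots$ bound the local geometry of $S$ if for every $y\in S$ there is a smooth map $g_y:\{\xi\in T_y:|\xi|<\tau\}\to T_y^\perp$ such that*

$$g_y(0)=0,\quad Dg_y(0)=0,\quad |Dg_y|\le1,\quad |D^jg_y|\le A_j,$$

*and the image of the chart $\psi_y(\xi)=y+\xi+g_y(\xi)$ lies in $S$ and contains $B(y,\tau)$.*

Such numbers exist by compactness. **From now on, $C$ and the constants in $O(\cdot)$ depend only on $d$, $\tau$, finitely many $A_j$, and the orders of differentiation involved.** They do not depend on $N$ or $v$.

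A chart stretches distances by a factor between $1$ and $\sqrt2$. Hence for $t\le\tau$ the volume of $B(y,t)$ lies between $t^d/C$ and $Ct^d$. It follows that $|S|\ge v/C$, and that $S$ is covered by at most $Cvt^{-d}$ balls of radius $t$.

We write $\|\varphi\|$ for the norm in $L^2(S)$. We write $\|\varphi\|_j$ for the supremum of the derivatives of order at most $j$ of all the functions $\varphi\circ\psi_y$. The transition maps have bounded derivatives, since $\psi_x^{-1}$ is a translation followed by an orthogonal projection. So, up to a factor $C$, it suffices to take these derivatives at $\xi=0$.

**Lemma 1.** *If $u$ is smooth and has mean $\bar u$, then $\|u-\bar u\|\le Cv\|\nabla u\|$.*

*Proof.* Take a maximal $\tau/8$-separated set $\{y_i\}$, which has at most $Cv$ points. The sets $D_i=\psi_{y_i}(\{|\xi|<\tau/2\})$ cover $S$ with overlap at most $C$. Let $u_i$ be the mean of $u$ on $D_i$, and let $e_i=\|\nabla u\|_{L^2(D_i)}$. The Euclidean Poincaré inequality gives $\|u-u_i\|_{L^2(D_i)}\le Ce_i$.

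If $|y_i-y_j|<\tau/4$, then $D_i\cap D_j\supset B(y_i,\tau/4)$, so $|u_i-u_j|\le C(e_i+e_j)$. Since $S$ is connected, any two indices are joined by a chain of such pairs without repetition. Thus $|u_i-u_1|\le C\sum_l e_l\le Cv^{1/2}\|\nabla u\|$. Summing over the $D_i$ gives $\|u-u_1\|^2\le Cv^2\|\nabla u\|^2$. ∎

We shall always have $0<\rho\le1/\log v$. Then $v\le e^{1/\rho}$, so every quantity bounded by $Cv^C\rho^{-C}e^{-1/(C\rho^2)}$ is $O(\rho/v)$. We call such a quantity *negligible*. Put

$$K_\rho(x,y)=(\pi\rho^2)^{-d/2}e^{-|x-y|^2/\rho^2},\qquad \mathcal K_\rho\varphi(x)=\int_SK_\rho(x,w)\varphi(w)\,dw.$$

Fix a smooth $\chi:R^d\to[0,1]$ that equals $1$ for $|\xi|\le\tau/4$ and $0$ for $|\xi|\ge\tau/2$.

**Lemma 2.** *For each $j\ge0$,*

$$\|\mathcal K_\rho\varphi\|_j\le C\|\varphi\|_j,\qquad\|\mathcal K_\rho\varphi-\varphi\|_j\le C\rho\|\varphi\|_{j+1}.$$

*Proof.* Let $x=\psi_y(\xi)$ with $|\xi|<\tau/4$. Insert in the integral the weight that equals $\chi(\omega-\xi)$ at $w=\psi_y(\omega)$ and vanishes outside the chart. The omitted part involves only points with $|x-w|\ge\tau/4$. That part and its derivatives are therefore negligible multiples of $\|\varphi\|_0$.

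Let $\Theta=\det(I+Dg_y^TDg_y)^{1/2}$ and $\Gamma(\xi,\zeta)=\int_0^1Dg_y(\xi+s\zeta)\,ds$. The substitution $\omega=\xi+\rho\zeta$ turns the main part into the value at $t=\rho$ of

$$\pi^{-d/2}\int\chi(t\zeta)\,e^{-|\zeta|^2-|\Gamma(\xi,t\zeta)\zeta|^2}\,\big(\Theta\cdot\varphi\circ\psi_y\big)(\xi+t\zeta)\,d\zeta .$$

At $t=0$ this Gaussian integral equals $\varphi(x)$. The $\xi$-derivatives of the integrand of order at most $j$ are bounded by $C\|\varphi\|_j(1+|\zeta|)^Ce^{-|\zeta|^2}$. Their $t$-derivatives satisfy the same bound with $\|\varphi\|_{j+1}$ in place of $\|\varphi\|_j$. Both inequalities follow. ∎

Next we record what local minimality gives. We have $F=\max_\lambda F_\lambda$, where $F_\lambda=f+\sum\lambda_ic_i$, with $|\lambda_i|\le\mu_i$ for the penalized equalities and $-\mu_i\le\lambda_i\le0$ for the inequalities. Let $M>0$ bound $|\nabla F_\lambda|$ and $|\Delta F_\lambda|$ on $S$ for all these $\lambda$. Put $F_*=\min_SF$. For $r>-F_*$, put

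$$a=M/(r+F_*).$$

**Lemma 3.** *Let $V>0$ be $C^2$, and let $\hat x$ be a local minimizer of $V/(r+F)$ on $S$. Then at $\hat x$*

$$\Delta V\ge-aV,\qquad\Delta\log V\ge-a-a^2 .$$

*Proof.* Put $p=V(\hat x)/(r+F(\hat x))$, and choose $\lambda$ with $F_\lambda(\hat x)=F(\hat x)$. Near $\hat x$,

$$V-p(r+F_\lambda)\ge V-p(r+F)\ge0,$$

with equality at $\hat x$. Hence $\nabla V=p\nabla F_\lambda$ and $\Delta V\ge p\Delta F_\lambda$ at $\hat x$. Now use $pM\le aV(\hat x)$ and $\Delta\log V=\Delta V/V-|\nabla V|^2/V^2$. ∎

This argument works at the kinks of $F$ because $F$ stands in the denominator, as it does in Ge's function.

In the next three lemmas $K=K_\rho$, $G=K_{\rho/\sqrt2}$, and

$$H(x,y)=\int_S\nabla_wG(w,x)\cdot\nabla_wG(w,y)\,dw,\qquad W(x,y)=\rho^{-d}e^{-|x-y|^2/(4\rho^2)}+\frac1v .$$

Note that $K\le W$ and $\int_SW(x,y)\,dx\le C$. In flat space $-\Delta_xK$ equals the symmetric positive semidefinite kernel $H$. Curvature causes an error of order $W$, which is too large to discard. The next two lemmas show that, up to $O(\rho W)$, this error is symmetric and has divergence form.

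**Lemma 4.** $|\Delta_xK(x,y)-\Delta_yK(x,y)|\le C\rho W(x,y)$.

*Proof.* Let $z=x-y$. Let $\Pi_x$ be the projection onto $T_x^\perp$, and let $\eta_x=\Delta x\in T_x^\perp$ be the mean curvature vector. Both $\Pi_x$ and $\eta_x$ are bounded and Lipschitz in $x$, with constant $C$. Differentiation gives

$$\Delta_xK=K\Big[\frac{4(|z|^2-|\Pi_xz|^2)}{\rho^4}-\frac{2d+2z\cdot\eta_x}{\rho^2}\Big],\tag{2.1}$$

and therefore

$$\Delta_xK-\Delta_yK=K\Big[\frac{4(|\Pi_yz|^2-|\Pi_xz|^2)}{\rho^4}-\frac{2z\cdot(\eta_x+\eta_y)}{\rho^2}\Big].\tag{2.2}$$

Suppose $|z|<\tau$. Write $x=\psi_y(\xi)$ and $\gamma(t)=\psi_y(t\xi)$. Taylor's formula at the two ends gives

$$z=\gamma'(0)+\tfrac12\gamma''(0)+O(|z|^3)=\gamma'(1)-\tfrac12\gamma''(0)+O(|z|^3).$$

Here $\gamma'(0)\in T_y$, $\gamma'(1)\in T_x$ and $\gamma''(0)=O(|z|^2)$. Hence $\Pi_xz$ and $\Pi_yz$ are $O(|z|^2)$, while their sum is $O(|z|^3)$. It follows that $|\Pi_yz|^2-|\Pi_xz|^2=O(|z|^5)$ and

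$$z\cdot(\eta_x+\eta_y)=(\Pi_xz+\Pi_yz)\cdot\eta_y+\Pi_xz\cdot(\eta_x-\eta_y)=O(|z|^3).$$

For $|z|\ge\tau$ these two bounds are trivial. So the absolute value of (2.2) is at most $CK(|z|^5\rho^{-4}+|z|^3\rho^{-2})\le C\rho W$. ∎

**Lemma 5.** *For each $y\in S$ there is a measurable tangent field $X_y$, with $|X_y(w)|\le CW(w,y)$, such that for all $x\in S$*

$$H(x,y)+\Delta_xK(x,y)=\rho\int_S\nabla_wG(w,x)\cdot X_y(w)\,dw+O(\rho W(x,y)).\tag{2.3}$$

*Proof.* Denote the left side by $R(x)$. Use the scaled coordinates $x=\psi_y(\rho\xi)$, $w=\psi_y(\rho\omega)$, where $|\xi|,|\omega|<\tau/\rho$. Put $\tilde g(\xi)=g_y(\rho\xi)/\rho$. Then

$$|x-w|^2/\rho^2=|\xi-\omega|^2+E,\qquad E=|\tilde g(\xi)-\tilde g(\omega)|^2,$$

and the metric is $\rho^2\gamma$, where $\gamma=I+D\tilde g^TD\tilde g$.

Call a function *regular* if it has the form

$$p_0(\xi,\omega)+\rho^2p_2(\xi,\omega)+O\big(\rho^3(1+|\xi|+|\omega|)^C\big),$$

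where $p_0,p_2$ are polynomials whose degrees and coefficients are bounded by $C$. Sums and products of regular functions are regular.

With $Q(\xi)=\frac12D^2g_y(0)(\xi,\xi)$ we have $D^j\tilde g=\rho D^jQ+O(\rho^2|\xi|^{3-j})$ for $j=0,1,2$. Hence $E$ and its derivatives up to order two are regular with $p_0=0$. So are the entries of $\gamma-I$ and their first derivatives. Since $E\ge0$ and $I\le\gamma\le2I$, the functions $e^{-E}$, $e^{-2E}$, $\gamma^{-1}$ and $\sqrt{\det\gamma}$ are regular too, and in each case $p_0$ is the flat value.

Put $K_0(\xi)=\pi^{-d/2}e^{-|\xi|^2}$ and $G_0(\xi)=(2/\pi)^{d/2}e^{-2|\xi|^2}$, so that $G_0*G_0=K_0$. By the preceding paragraph:

- $\rho^{d+2}\Delta_xK$ is $K_0(\xi)$ times a regular function, and its leading term is $\Delta K_0(\xi)$.
- The integrand of $\rho^{d+2}H$ with respect to $d\omega$ is $G_0(\omega-\xi)G_0(\omega)$ times a regular function, and its leading term is $\nabla G_0(\omega-\xi)\cdot\nabla G_0(\omega)$.

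Dropping the $w$ outside the chart causes a negligible error. So does extending the integrals of the polynomial terms to all of $R^d$. The second leading term integrates to $-\Delta K_0(\xi)$ and cancels the first. Since

$$2|\omega-\xi|^2+2|\omega|^2=|\xi|^2+4|\omega-\xi/2|^2,\qquad |x-y|^2\le2\rho^2|\xi|^2,$$

the remaining terms give

$$R(x)=\rho^{-d}p(\xi)K_0(\xi)+O(\rho W(x,y)),\tag{2.4}$$

where $p$ is a polynomial with bounded degree and coefficients. If $x$ is outside the chart, then $|x-y|\ge\tau$, and every $w$ is at distance at least $\tau/2$ from $x$ or from $y$. So $R(x)$ is negligible there.

Integration in $x$ now gives $\int_SR\,dx=\int pK_0\,d\xi+O(\rho)$. On the other hand, $S$ has no boundary, so

$$\int_SR\,dx=\int_SH(x,y)\,dx=-\int_S\Delta(\mathcal K_{\rho/\sqrt2}1)(w)\,G(w,y)\,dw=O(\rho)$$

by Lemma 2. Thus $\int pK_0=O(\rho)$. After subtracting this constant from $p$, we have both (2.4) and $\int pK_0=0$.

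Expand $p$ in Hermite polynomials. The constant term vanishes, so $pK_0=\sum_i\partial_iD_iK_0$, where the $D_i$ are differential operators of bounded order with bounded constant coefficients. Therefore

$$p(\xi)K_0(\xi)=-\sum_i\int\partial_iG_0(\omega-\xi)\,D_iG_0(\omega)\,d\omega.$$

Let $X_y$ have the components $-\rho^{-d}D_iG_0(\omega)$ in the chart $\psi_y$, and let it vanish outside the chart. Then $|X_y(w)|\le C\rho^{-d}e^{-|w-y|^2/(4\rho^2)}$. The same expansion as before shows that the integral term in (2.3) equals $\rho^{-d}pK_0+O(\rho W)$ when $x$ is in the chart, and is negligible otherwise. ∎

For points $x_1,\dots,x_k\in S$ and a kernel $A$, write

$$u=\frac1k\sum_jG(\cdot,x_j),\qquad\langle A\rangle=\frac1{k^2}\sum_{i,j}A(x_i,x_j).$$

Thus $\langle H\rangle=\|\nabla u\|^2$.

**Lemma 6.** $\big\|k^{-1}\sum_jW(\cdot,x_j)\big\|\le C\|u\|$ *and* $\langle W\rangle\le C\|u\|^2$.

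*Proof.* Define $W'$ like $W$, with $8\rho^2$ in place of $4\rho^2$. It is symmetric and $\int W'dx\le C$, so its integral operator $\mathcal W'$ has norm at most $C$ on $L^2(S)$.

If $x'\in B(x,\rho)$ and $y'\in B(y,\rho)$, then $W(x,y)\le CW'(x',y')$. Also $\int_{B(y,\rho)}G(y',y)\,dy'\ge1/C$. Averaging over $y'$ gives $k^{-1}\sum_jW(\cdot,x_j)\le C\mathcal W'u$. Averaging over both $x'$ and $y'$ gives $\langle W\rangle\le C\int u\,\mathcal W'u$. ∎

We can now prove the central estimate. Put $V_j(x)=\sum_{i\le j}\exp(-|x-x_i|^2/\rho^2)$.

**Theorem 1.** *There is a constant $C_0$, depending only on $d$ and the local geometry, with the following property. Let*

$$0<\delta\le\tau,\qquad0<\rho\le\frac{\delta^{d+1}}{C_0v^3},\qquad k\ge v\rho^{-d-3},\tag{2.5}$$

*and let $x_1,\dots,x_k\in S$ satisfy*

$$\Delta V_j(x_{j+1})\ge-\rho V_j(x_{j+1})-\rho^{-2},\qquad1\le j<k.\tag{2.6}$$

*Then every ball $B(z,\delta)$, $z\in S$, contains one of these points. Moreover, for every $C^1$ function $\varphi$,*

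$$\Big|\frac1k\sum_j\varphi(x_j)-\frac1{|S|}\int_S\varphi\Big|\le Cv\sqrt\rho\,\|\varphi\|_1.\tag{2.7}$$

*Proof.* By (2.1), each diagonal term $-\Delta_xK(x_j,x_j)$ is at most $C\rho^{-d-2}$. By Lemma 4, the two terms belonging to a pair $i<j$ differ by $O(\rho W)$. Hence

$$-k^2\langle\Delta_xK\rangle\le Ck\rho^{-d-2}-2\sum_j\sum_{i<j}\Delta_xK(x_j,x_i)+C\rho k^2\langle W\rangle .$$

Apply (2.6) to each inner sum, and then use $K\le W$ and Lemma 6. This gives

$$-\langle\Delta_xK\rangle\le C\rho^{-d-2}/k+C\rho\|u\|^2\le C\rho(\|u\|^2+1/v).$$

By Lemmas 5 and 6,

$$\|\nabla u\|^2\le-\langle\Delta_xK\rangle+C\rho\|\nabla u\|\,\|u\|+C\rho\|u\|^2 .$$

Absorbing the mixed term, we obtain

$$\|\nabla u\|^2\le C\rho(\|u\|^2+1/v).\tag{2.8}$$

Lemma 2 gives $\int u=1+O(\rho)$, so $\|u\|^2\le\|u-\bar u\|^2+C/v$. Lemma 1 and (2.8) now give

$$\|u-\bar u\|^2\le Cv^2\rho\,(\|u-\bar u\|^2+1/v).$$

For large $C_0$ the factor $Cv^2\rho$ is at most $1/2$. Since $\bar u=(1+O(\rho))/|S|$, we conclude that

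$$\big\|u-1/|S|\big\|^2\le Cv\rho.\tag{2.9}$$

By Lemma 2, $\int u\varphi=k^{-1}\sum\varphi(x_j)+O(\rho\|\varphi\|_1)$. So (2.7) follows from (2.9) and the Cauchy–Schwarz inequality.

Suppose that $B(z,\delta)$ contains no $x_j$. Since $\delta^2\ge\rho$, on $B(z,\delta/2)$ we have

$$u\le\rho^{-d}e^{-1/(2\rho)}\le C\rho\le1/(2|S|).$$

The left side of (2.9) is then at least $\delta^d/(Cv^2)$. Hence $\delta^d\le Cv^3\rho$, which contradicts (2.5) when $C_0$ is large. ∎

**Theorem 2.** *Assume (2.5) and*

$$r+F_*\ge M/\rho.\tag{2.10}$$

*Let $x_1\in S$ be arbitrary, and let each $x_{j+1}$ be an arbitrary local minimizer on $S$ of the function $P_j$ in (0.1). Then the conclusions of Theorem 1 hold, and so do the following.*

(i) *$\min_{j\le k}F(x_j)\le F_*+2M\delta$. If $F=f$, then also $\min_{j\le k}f(x_j)\le F_*+C\|f\|_2\delta^2$.*

(ii) *Suppose that on $B(x^*,\delta)$, for some global minimizer $x^*$, the function $F$ is smaller than each of its nonglobal local minimum values. Then any local minimization of $F$ that starts from the best $x_j$ and does not increase $F$ ends at a global minimizer.*

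*If $F=f$, the same is true with $f+hV_j$ in place of $P_j$, for any $h\ge M\rho^2$.*

*Proof.* By (2.10) we have $a\le\rho$, so Lemma 3 gives (2.6). At a local minimizer of $f+hV_j$ we have $\Delta V_j\ge-M/h\ge-\rho^{-2}$, which again gives (2.6).

Thus, given a global minimizer $x^*$, some $x_j$ lies in $B(x^*,\delta)$. It is joined to $x^*$ by a path in $S$ of length at most $2\delta$, which gives the first bound in (i). The second follows from Taylor's formula, since $\nabla f(x^*)=0$. In (ii), the final point is a local minimizer whose value lies below every nonglobal local minimum value. ∎

With the largest $\rho$ allowed in (2.5), the number of local minimizations is at most $Cv(v^3\delta^{-d-1})^{d+3}$. It depends neither on the number of local minimizers of $F$ nor on the heights of the barriers between them.

## § 3. The Number of Local Minimizations

The exponent just obtained is large. It becomes almost optimal if the filling is reweighted at each step so as to keep a negative Laplacian at all the old points.

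Fix an integer $\nu\ge5$. In this section the constants may also depend on $\nu$. Let $\mathcal H$ be the reproducing kernel Hilbert space on $R^N$ with kernel

$$\kappa(x,y)=\sum_{i=0}^\infty4^{-\nu i}\exp(-4^i|x-y|^2).$$

We need two facts about $\mathcal H$, both uniform in $N$.

First, the space of one summand of a sum of kernels embeds in the space of the sum with norm at most one [16]. Hence

$$\big\|\exp(-|\cdot-w|^2/\rho^2)\big\|_{\mathcal H}\le\rho^{-\nu}\qquad\text{for }\rho=2^{-i},\ i\ge0.\tag{3.1}$$

Second, $\exp(-|x-y|^2)=\mathbb E\,e^{\mathrm i\zeta\cdot(x-y)}$, where $\zeta$ is a centered normal vector with covariance $2I$. For unit vectors $e_1,\dots,e_j$, Hölder's inequality bounds $\mathbb E\prod_l(\zeta\cdot e_l)^2$ in terms of $j$ alone. Also $\sum_i4^{(j-\nu)i}<\infty$ for $j<\nu$. Therefore the map $y\mapsto\kappa(\cdot,y)\in\mathcal H$ has continuous derivatives up to order $\nu-1$, bounded by $C$.

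For $y\in S$ put $b_y=\Delta_y\kappa(\cdot,y)$. Then $(U,b_y)_{\mathcal H}=\Delta U(y)$ for all $U\in\mathcal H$. In every chart the map $y\mapsto b_y$ has bounded derivatives up to order $\nu-3$.

**Definition 2.** *Given $x_1,\dots,x_k\in S$, let $U_k=\sum_{j\le k}w_jb_{x_j}$, where the weights solve the linear system*

$$\Delta U_k(x_i)=-1,\qquad i=1,\dots,k.\tag{3.2}$$

*The weighted filled function is*

$$\tilde P_k(x)=\frac1{r+F(x)}\exp(kU_k(x)).\tag{3.3}$$

We shall see that $U_k$ always exists and is unique. The next lemma is a version of known results on restricted kernels [17], with constants that do not depend on $N$.

**Lemma 7.** *Let $s=\nu+d+2$. Every $\varphi\in C^\infty(S)$ is the restriction of some $U\in\mathcal H$ with $\|U\|_{\mathcal H}\le Cv^2\|\varphi\|_s$.*

*Proof.* Let $\rho\le1/\log v$ be a power of $1/2$, and put $E_\rho=(I-\mathcal K_\rho)^s$. By Lemma 2 there is a constant $L\ge2$, which we take to be a power of $2$, such that for all smooth $\phi$

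$$\|E_\rho\phi\|_s\le L\|\phi\|_s,\qquad\|E_\rho\phi\|_0\le C\rho^s\|\phi\|_s .$$

We have $\phi-E_\rho\phi=\mathcal K_\rho\sum_{j<s}(I-\mathcal K_\rho)^j\phi$. By (3.1), this function has an extension in $\mathcal H$ of norm at most $Cv\rho^{-\nu-d}\|\phi\|_0$.

Let $\rho_0$ be the largest admissible $\rho$. Put $\rho_l=\rho_0L^{-l}$, $\varphi_0=\varphi$ and $\varphi_{l+1}=E_{\rho_l}\varphi_l$. For $l\ge1$,

$$\|\varphi_l\|_0\le C\rho_{l-1}^sL^{l-1}\|\varphi\|_s\le C\rho_l^{s-1}\|\varphi\|_s.$$

Hence $\varphi=\sum_l(\varphi_l-\varphi_{l+1})$. The term with $l=0$ has an extension of norm at most $Cv(\log v)^{\nu+d}\|\varphi\|_0$. Each later term has one of norm at most $Cv\rho_l\|\varphi\|_s$. Add these extensions. ∎

For $z\in S$ and $0<\delta\le\tau$, define $\chi_{z,\delta}(\psi_z(\xi))=\chi(\tau\xi/\delta)$, and let $\chi_{z,\delta}=0$ outside the chart. This function has compact support in $B(z,\delta)$, its integral is at least $\delta^d/C$, and $\|\chi_{z,\delta}\|_j\le C\delta^{-j}$.

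**Lemma 8.** *There is a constant $C_1$ such that, for all $z\in S$ and $0<\delta\le\tau$, some $U^*\in\mathcal H$ satisfies*

$$\Delta U^*=-1\ \text{ on }S\setminus B(z,\delta),\qquad\|U^*\|_{\mathcal H}\le C_1v^5\delta^{-\nu-2d-2}.$$

*Proof.* The function $\beta=-1+|S|\chi_{z,\delta}/\int\chi_{z,\delta}$ has mean zero, and $\|\beta\|+\|\beta\|_s\le Cv\delta^{-d-s}$. Since $S$ is compact and connected, the equation $\Delta\varphi=\beta$ has a smooth solution of mean zero. By Lemma 1,

$$\|\varphi\|^2\le Cv^2\|\nabla\varphi\|^2\le Cv^2\|\varphi\|\,\|\beta\|.$$

The interior estimates for uniformly elliptic equations [18, Chapter 6 and Theorem 8.17], applied in each chart, give $\|\varphi\|_s\le C(\|\varphi\|+\|\Delta\varphi\|_s)$. Thus $\|\varphi\|_s\le Cv^3\delta^{-d-s}$. Now apply Lemma 7. ∎

Any finite set of points misses some small ball. The orthogonal projection of the corresponding $U^*$ onto the span of $b_{x_1},\dots,b_{x_k}$ solves (3.2). The difference of two solutions lies in this span and is orthogonal to it. So $U_k$ exists and is unique. Its norm is computable, since (3.2) gives $\|U_k\|_{\mathcal H}^2=-\sum_jw_j$.

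**Theorem 3.** *Let $r>-F_*$. Let $x_1\in S$ be arbitrary, and let each $x_{j+1}$ be an arbitrary local minimizer of $\tilde P_j$ on $S$. Then the following hold for every $0<\delta\le\tau$.*

(i) *If*

$$\|U_k\|_{\mathcal H}>C_1v^5\delta^{-\nu-2d-2},\tag{3.4}$$

*then every ball $B(z,\delta)$ contains one of $x_1,\dots,x_k$, and statements (i) and (ii) of Theorem 2 hold.*

(ii) *Inequality (3.4) holds as soon as*

$$k\ge4(a+a^2)+C\,(v\delta^{-d})^{1+8d/(\nu-4)}.\tag{3.5}$$

*Proof.* (i) If $B(z,\delta)$ contains none of the points, then $U_k$ is a projection of the function $U^*$ of Lemma 8. So (3.4) fails. The remaining statements follow as in Theorem 2.

(ii) Let $\sigma_j$ be the distance from $b_{x_j}$ to the span of $b_{x_1},\dots,b_{x_{j-1}}$. Consider the indices $j$ with $k/2+1\le j\le k$. There are at least $k/4$ of them, and each satisfies $j-1\ge2(a+a^2)$. Lemma 3 therefore gives $\Delta U_{j-1}(x_j)\ge-\frac12$.

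By (3.2), $U_{j-1}$ is the projection of $U_k$ onto that span. Hence

$$\tfrac12\le\Delta U_{j-1}(x_j)+1=(U_{j-1}-U_k,\,b_{x_j})_{\mathcal H}\le\|U_k\|_{\mathcal H}\,\sigma_j.\tag{3.6}$$

We show that one of these $\sigma_j$ is small. Put $q=\nu-3$, $J=q^d$ and $\theta=C_2(v/k)^{1/d}$. Choose first $C_2$ and then the constant in (3.5) large enough. Then $\theta\le\tau$, and by the pigeonhole principle some ball of radius $\theta$ contains $x_j$ for $qJ$ of our indices.

Apply Taylor's formula in the chart at the center of this ball. Each of the $qJ$ vectors can be written as $b_{x_j}=t_j+e_j$, where $\|t_j\|_{\mathcal H}\le C$, $\|e_j\|_{\mathcal H}\le C\theta^q$, and all the $t_j$ lie in one subspace of dimension at most $J$. Expand the exterior product of the vectors $b_{x_j}$. Every term with more than $J$ factors $t_j$ vanishes, so the product has norm at most $C\theta^{q(qJ-J)}$.

By Gram–Schmidt orthogonalization, that norm is at least the product of the corresponding $\sigma_j$. Hence one of them is at most $C\theta^{q-1}$, and (3.6) gives

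$$\|U_k\|_{\mathcal H}\ge C^{-1}(k/v)^{(\nu-4)/d}.$$

This implies (3.4) once

$$k\ge Cv^{1+5d/(\nu-4)}\,\delta^{-d(1+(2d+6)/(\nu-4))}.$$

Since $2d+6\le8d$, condition (3.5) suffices. ∎

Taking $\nu\ge4+8d/\alpha$ gives (0.2). Suppose in particular that $F=f$, $\|f\|_2\le1$ and $r=2$. Then an error of at most $\varepsilon\le1$ is reached after

$$C(v\varepsilon^{-d/2})^{1+\alpha}\tag{3.7}$$

local minimizations. The rule (3.3) uses neither $\varepsilon$ nor $v$ nor the bounds of Definition 1. We next show that (3.7) is nearly the best possible, by the classical hidden well argument [19].

**Definition 3.** *A method of filled function type starts from a given $x_1\in S$. At step $j$ it chooses a continuous function $\Phi_j$ and receives a local minimizer $x_{j+1}$ of $\Phi_j(x,f(x))$ on $S$. The choice is deterministic. It may depend on $S$, on $x_1,\dots,x_j$, and on the germs of $f$ at these points.*

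**Theorem 4.** *Let $0<\delta\le\tau$ and $k\le v\delta^{-d}/C$. For every method of filled function type there are a smooth $f$ with $\|f\|_2\le1$ and a possible run in which*

$$f(x_j)\ge\min_Sf+\delta^2/C\qquad\text{for all }j\le k.$$

*Thus, for small $\varepsilon$, at least $v\varepsilon^{-d/2}/C$ steps are needed in the worst case to reach error $\varepsilon$.*

*Proof.* Take any run with the objective $0$. The balls $B(x_j,\delta)$, $j\le k$, have total volume less than $|S|$, so some $z\in S$ lies in none of them. Put $f=-\delta^2\chi_{z,\delta}/C$. This function vanishes near every $x_j$. By induction on $j$, the method chooses the same $\Phi_j$ for $f$, and $x_{j+1}$ is still a local minimizer. ∎

Finally we consider methods whose auxiliary functions do not depend on the solver's failures. An example is a method that keeps the center $x_1^*$ and runs through a prescribed list of parameters until a lower point appears.

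**Theorem 5.** *For every integer $\ell\ge1$ there are a smooth function $f$ on $R^2$ and a family of smooth simple closed curves through $0$ with the following properties.*

(i) *Each curve has length $O(\ell)$. Its local geometry and the derivatives of $f$ are bounded independently of $\ell$. On each curve $0$ is a local minimizer of $f$, with $f(0)=0$, while $\min f=-1$.*

(ii) *Let $k<\frac12(3/2)^\ell$ continuous functions on $R^2$ be given. Then some curve of the family has an arc around $0$ on which $f=0$ and on which each of the $k$ functions has a local minimizer on either side of $0$.*

*Proof.* Fix three interior points $p_1,p_2,p_3$ of a unit square. For $i=1,2,3$, fix a smooth simple arc $\Gamma_i$ that crosses the interior of the square from the midpoint of the left side to the midpoint of the right side. Let it be horizontal near its ends, and let it pass through all three points with $p_i$ in the middle.

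Place $2\ell$ copies of the square along the segment $[-\ell,\ell]\times\{0\}$, and choose one of the three arcs in each copy. Close the curve outside the squares by a straight segment and two turns of fixed shape. Let $f$ be a negative bump of depth one and fixed shape, centered on one of the turns and supported away from the squares. This gives (i).

Now choose the arcs independently and uniformly at random. Fix a continuous function $P$ and one square, and let $p_i$ have the least value of $P$ among the three points of that square. With probability $1/3$ the chosen arc is $\Gamma_i$. In that case the minimum of $P$ on the subarc between the other two points is attained in its interior, at a local minimizer of $P$ on the curve.

So the probability that $P$ has no local minimizer in the $\ell$ squares on a given side of $0$ is at most $(2/3)^\ell$. Since $2k(2/3)^\ell<1$, some curve satisfies (ii). ∎

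On this curve all $k$ searches fail, even for a solver that moves continuously along the curve from $0$ and stops at the first local minimizer it meets. By Theorem 3, the rule (3.3) reaches $f<-\frac12$ in $O(\ell^{1+\alpha})$ steps with every solver.

## § 4. The Algorithm and Some Practical Remarks

The constants in Theorem 2 need not be known. Given a lower bound $M_b\le F_*$, one can proceed as follows.

1. Find a local minimizer $x_1^*$ of $F$ on $S$. Set $t=1$.
2. Set $\rho=2^{-t}$, $r=4^t-M_b$ and $x_1=x_1^*$.
3. For $k=1,\dots,2^{(d+4)t}$, let $x_{k+1}$ be any local minimizer of (0.1) on $S$.
4. Starting from the best of these points, find a local minimizer of $F$ without increasing $F$. Call it $x_1^*$.
5. Increase $t$ by one and go to 2.

For each fixed $\delta$, conditions (2.5) and (2.10) hold for all large $t$. Hence $F(x_1^*)\to F_*$. If $F$ has only finitely many local minimum values on $S$, then by Theorem 2(ii) the point $x_1^*$ is a global minimizer after finitely many steps.

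With (3.3) in place of (0.1), any fixed $r>-M_b$ will do and no restarts are needed. The system (3.2) uses only the first and second derivatives of the enforced constraints at the points $x_j$. Indeed, when their gradients are independent, $\Delta U(y)$ is the trace of the reduced Hessian of the Lagrangian of $U$, formed with the least squares multipliers. If bounds for $v$ and the local geometry are known, then (3.4) is a rigorous stopping test for the accuracy $2M\delta$.

Three hypotheses of Theorem 2 cannot be dropped.

*Connectedness.* On a disconnected $S$ the solver can stay in one component forever. Constraints that disconnect the feasible set should be penalized, as in case (b) of Section 1.

*Absence of a boundary.* Replace $S$ by a closed ball, and let $F$ be constant. At a minimizer of $V_k$ over the boundary sphere, the outward derivative of $V_k$ is negative. That point is therefore a local minimizer on the ball, and the solver need never leave the boundary. The slack variable in case (b) removes this trap.

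*Minimizers rather than saddle points.* Let $S$ be a two-dimensional sphere, let $F$ be constant, and let $x_1,\dots,x_k$ lie on a great circle. By symmetry, a minimizer of $V_k$ over that circle is stationary on $S$. So a solver that returns only stationary points can stay on the circle.

## § 5. Conclusion

Ge's filled function becomes globally convergent when the functions built at successive minimizers are added together. On a compact connected smooth constraint manifold without boundary, and with suitable $r$ and $\rho$, this holds for the nonsmooth exact penalty function and for every choice of local minimizers. With weights, the number of local minimizations is nearly optimal for $C^2$ objectives, and its exponent is governed by the number of degrees of freedom.

These are worst-case counts of solver calls. They do not bound the work inside a call, and they remain exponential in $d$, as Theorem 4 requires. We do not know the true exponent for the unweighted sum (0.1).
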